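# The Cost of a Radial Kernel: A Smoothness Dichotomy for Kernel-Structured Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel-structured determinantal point process (KS-DPP) builds its kernel matrix from item qualities, latent features and a fixed kernel function. The usual radial kernels produce only matrices with positive entries, whatever the latent dimension. We ask how much likelihood this restriction costs, and find that the answer changes abruptly with the smoothness of the kernel. For target DPPs of mean size $m$, conditioned to be nonempty, the worst-case Kullback–Leibler error is $\Theta(1/m)$ for the Gaussian kernel and for Matérn kernels with $\nu\ge1$. It is $\Theta(m)$ for the exponential kernel and for Matérn kernels with $\nu<1$. We also show that, on arbitrary data, a smooth KS-DPP with $r+1$ parameters per item matches any rank-$r$-plus-diagonal model up to an explicit term that involves only subset sizes. For the Gaussian kernel, this parameter count is optimal up to a logarithmic factor.

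## 1 Introduction

Determinantal point processes (DPPs) are standard models for diverse subsets (Kulesza and Taskar, 2012). An unrestricted DPP on $N$ items has order $N^2$ parameters, so large applications use structured kernels, most often of the low-rank-plus-diagonal (LR+D) form (Gartrell et al., 2017).

Kawashima and Hino (2026) proposed a different structure. In their KS-DPPs, each item has a quality and a latent position, and items interact through a nonlinear kernel function. They report strong results with the Gaussian kernel and suggest the choice of kernel, including its smoothness, as a way to set the inductive bias.

This structure has a restriction that LR+D does not have. A radial kernel that is valid in every dimension is positive, while the law of a DPP depends on the signs of products such as $L_{12}L_{23}L_{31}$. Already on three items, some DPPs are at positive distance from every radial KS-DPP. One would expect such errors to add up over a large catalogue. We show that they do add up for rough kernels. For smooth kernels, the *total* error tends to zero as the sampled subsets grow.

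The paper makes three contributions.

- **A Sharp Dichotomy:** We determine the order of the worst-case error for smooth and for rough radial kernels, uniformly in $N$. In the Matérn family it jumps from $\Theta(m)$ to $\Theta(1/m)$ at $\nu=1$.
- **Comparison with LR+D on Arbitrary Data:** We convert any LR+D model into a smooth KS-DPP with one more parameter per item. The loss in log-likelihood does not depend on the catalogue size, the rank or the conditioning.
- **A Lower Bound on the Latent Dimension:** Gaussian KS-DPPs with $d\le cm/\log m$ parameters per item have worst-case error $\Omega(m/(d\log m))$, even when qualities and features are unbounded.

### Related Work

The closest work concerns flat limits. Barthelmé et al. (2023) fix the features, let the bandwidth diverge, and show that the limiting DPP depends mainly on the smoothness of the kernel. The limits are the extended L-ensembles of Tremblay et al. (2023). Our upper bound uses the first nontrivial flat limit and the bordered determinants of these papers. We address the inverse problem of choosing features and qualities to approximate a given law. Our lower bounds must cover all configurations, flat or not.

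Anzai and Hino (2026) study how well *unrestricted* DPPs approximate general distributions in Kullback–Leibler (KL) divergence. We study the further error caused by the kernel structure. Affandi et al. (2014) learn radial DPPs whose features are observed. We know of no earlier approximation rates for radial DPPs with latent features.

Several ingredients are borrowed. Reading magnitudes and signs from small principal minors follows Urschel et al. (2017). The comparison with a diagonal kernel through Hadamard's inequality appears in Grigorescu et al. (2022). Lemma A.2 uses the classical splitting of a heavy-tailed sum at its largest term (Nagaev, 1979), and the tensor argument after it is in the spirit of Oppenheim (1930). Counting sign patterns to obtain approximation lower bounds is due to Warren (1968).

## 2 Kernel-Structured DPP

### 2.1 Determinantal Point Processes

Let $\mathcal Y=\{1,\dots,N\}$. A real matrix $L\succeq0$ defines the law

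$$P_L(A)=\frac{\det L[A]}{\det(I+L)},\qquad A\subseteq\mathcal Y,$$

where $L[A]$ is a principal submatrix. Conjugating $L$ by a diagonal sign matrix does not change this law. With $K=L(I+L)^{-1}$, we have $\Pr(S\subseteq A)=\det K[S]$, and the mean size is $m(L)=\operatorname{tr}K$. The size $|A|$ is distributed as a sum of independent Bernoulli variables (Kulesza and Taskar, 2012), so

$$\mathbb E\,z^{|A|}\le e^{-m(L)(1-z)}\qquad(0\le z\le1).\tag{1}$$

Observed subsets are normally nonempty, and we write $P_L^+$ for $P_L$ conditioned on $A\neq\emptyset$. By (1), this removes an event of probability at most $e^{-m(L)}$.

We use the affinity $\mathrm{BC}(P,P')=\sum_A\sqrt{P(A)P'(A)}$ and the Hellinger distance $H$, defined by $H^2=2-2\,\mathrm{BC}$. They satisfy

$$\mathrm{KL}(P\|P')\ge-2\log \mathrm{BC}(P,P')\ge H^2(P,P').\tag{2}$$

The symbol $\circ$ denotes the entrywise product, and $X^{\circ0}$ is the all-ones matrix.

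### 2.2 Radial Parameterization

A KS-DPP with $d$ parameters per item is the law $P_\theta=P_{L_\theta}$ with

$$L_\theta=\varepsilon I+Q\Sigma Q,\qquad Q=\operatorname{diag}(q_1,\dots,q_N),\qquad \Sigma_{ij}=k(x_i,x_j),$$

where $\varepsilon>0$, $q_i>0$ and $x_i\in\mathbb R^{d-1}$. Unless stated otherwise, $\theta$ includes $\varepsilon$. We take $k(x,y)=f(\|x-y\|)$ with

$$f(h)=\int e^{-sh^2}\,\pi(ds)$$

for a probability measure $\pi$ on $(0,\infty)$. By Schoenberg (1938), these are exactly the continuous, normalized radial kernels that vanish at infinity and are positive definite in every dimension. The bandwidth is absorbed into the features.

We distinguish two classes.

- The kernel is **smooth** if $(1-f(th))/(1-f(h))\to t^2$ as $h\downarrow0$, for every $t>0$.
- The kernel has *tail index* $a$ if, on some half-line $[s_0,\infty)$, the measure $\pi$ has a density between two positive multiples of $s^{-1-a}$. It is **rough** if it has a tail index $a\in(0,1)$.

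Section 4 classifies the standard kernels.

## 3 Approximating DPPs by KS-DPPs

Define the worst-case error at mean size $m$ by

$$\Delta_k(m)=\sup_{N}\ \sup_{L\succeq0:\ m(L)=m}\ \inf_{d,\theta}\ \mathrm{KL}(P_L^+\,\|\,P_\theta).$$

The latent dimension is free here, so $\Delta_k$ measures the cost of the kernel function alone.

**Theorem 3.1.** *The following hold for all sufficiently large integers $m$.*

*(a) If $k$ is smooth, then $c/m\le\Delta_k(m)\le5/m$, where $c>0$ is an absolute constant.*

*(b) If $k$ is rough, then $c_k\,m\le\Delta_k(m)\le m+1$, where $c_k>0$ depends only on $k$.*

The upper bound in (b) is achieved by a model with independent items. In the worst case, a rough kernel therefore improves on that bound by only a constant factor.

The next three subsections state the results behind Theorem 3.1. Appendix A contains all proofs.

### 3.1 Smooth Kernels

For a distribution $\mu$ on subsets, such as an empirical distribution, let $\ell_\mu(L)=\mathbb E_\mu\log P_L(A)$.

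**Theorem 3.2.** *Let $k$ be smooth.*

*(i) Let $L=\varepsilon I+VV^\top$ with $\varepsilon>0$ and $V\in\mathbb R^{N\times r}$, and put $m=m(L)$. For every distribution $\mu$ on nonempty subsets, the KS-DPPs with $d=r+1$ and the same $\varepsilon$ satisfy*

$$\sup_\theta\ell_\mu(L_\theta)\ \ge\ \ell_\mu(L)-\mathbb E_\mu\left[\log\frac m{|A|}+\frac1{|A|}+\frac1{3|A|^2}\right].\tag{3}$$

*(ii) If $L\succeq0$ has rank $r$ and $m=m(L)\ge6$, then $\inf_\theta\mathrm{KL}(P_L^+\|P_\theta)\le5/m$ with $d=r+1$.*

The derivative of $\ell_\mu(tL)$ at $t=1$ is $\mathbb E_\mu|A|-m$. Hence, once the overall scale of $L$ has been fitted, the logarithmic term in (3) is the log of the ratio of the arithmetic to the geometric mean of the observed sizes.

The construction places all features in a small ball and makes the qualities large. The resulting law approaches that of $L+tvv^\top$ as $t\to\infty$, for a vector $v$ of our choice. All the sign constraints are thus absorbed by one rank-one perturbation. Choosing $v\sim\mathcal N(0,L)$ spreads its effect over the whole subset, and the likelihood ratio reduces to a normalized $\chi^2_{|A|}$ variable.

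### 3.2 Optimality of the Rate

The matching lower bound uses only the positivity of the entries.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for every large $N$, some $N\times N$ matrix $L\succ0$ with $m(L)=N/2$ satisfies*

$$H^2(P_L,P_{L'})\ge c/N$$

*for all $L'\succeq0$ with nonnegative entries.*

### 3.3 Rough Kernels

The hard target consists of independent copies of the three-item DPP with

$$L_0=I_3-\tfrac13\mathbf 1\mathbf 1^\top .$$

It has mean size $1$ and can select any two items, but never all three.

Showing that a rough kernel cannot represent one copy is not enough. The Gaussian kernel cannot either, yet it approximates many copies well, because the other items change the effective kernel of each copy. We need an obstruction that survives conditioning on arbitrarily many items in arbitrary dimension.

**Lemma 3.4.** *For every rough $k$ there is $C_k\geq1$ with the following property. Let $\Sigma$ be any kernel matrix of $k$, let $B\supseteq\{1,2\}$ and $O$ be disjoint index sets, and let $D\succ0$ be diagonal. Put*

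$$R=\Sigma[B]-\Sigma_{B,O}(\Sigma[O]+D)^{-1}\Sigma_{O,B}.$$

*If $R_{11}>0$ and $|R_{12}|\le\frac23\sqrt{R_{11}R_{22}}$, then there is $F\succeq0$ with $F_{ii}\le1$ for all $i$ such that*

$$R\circ F\preceq2C_kR\qquad\text{and}\qquad F_{11}+F_{22}-2F_{12}\ge\tfrac1{20}.$$

The matrix $R$ is a Gaussian process posterior covariance. The lemma implies that no diagonal rescaling of it can approach $L_0$, which gives a fixed loss for each copy.

**Theorem 3.5.** *Let $k$ be rough, and let $L$ be the direct sum of $m$ copies of $L_0$. There is $\alpha<1$, depending only on $k$, such that $\mathrm{BC}(P_L,P_\theta)\le\alpha^m$ for all $m$, $d$ and $\theta$.*

In particular, the total variation distance from this target to the whole model class tends to $1$ exponentially fast.

### 3.4 Latent Dimension

One might hope that the nonlinearity allows far fewer than $r+1$ parameters per item in Theorem 3.2. For the Gaussian kernel, it does not in the worst case. The parameters are unbounded, so the proof needs a covering bound that is uniform over all of them.

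**Lemma 3.6.** *Let $k$ be Gaussian, let $N$ be large and let $2\le d\le N$. There is a set $\mathcal C$ of at most $\exp(CNd\log N)$ DPPs with positive definite kernels such that every $P_\theta$ satisfies $P_\theta\le2e^3P'$ pointwise for some $P'\in\mathcal C$. Here $C$ is absolute, and each $P'\in\mathcal C$ has $P'(\emptyset)\ge(2N)^{-N}$.*

**Theorem 3.7.** *Let $k$ be Gaussian. There is an absolute constant $c>0$ such that, for every large integer $m$ and every $2\le d\le cm/\log m$, some $2m\times2m$ matrix $L\succ0$ with $m(L)=m$ satisfies*

$$\inf_\theta\mathrm{KL}(P_L^+\|P_\theta)\ge\frac{c\,m}{d\log m},$$

*where the infimum is over KS-DPPs with $d$ parameters per item.*

These targets have rank $r=2m$. Their error is at most $5/m$ with $d=r+1$, and it diverges when $d=o(r/\log r)$.

## 4 Examples

If $\pi$ has a finite mean, then $(1-f(h))/h^2$ converges to that mean, so $k$ is smooth. This covers every tail index $a>1$.

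A kernel with tail index $a=1$ is also smooth. Put $J(u)=\int_0^us\,\pi(ds)$. Splitting the integral at $s=h^{-2}$ gives $1-f(h)=h^2J(h^{-2})+O(h^2)$. Smoothness follows because $J(u)\to\infty$, while $J(tu)-J(u)=O(1)$ for fixed $t$.

Theorem 3.1 therefore classifies every kernel that has a tail index. The table lists the common cases. For the tail of the stable density, see Feller (1971, §XVII.6).

| Kernel | Mixing measure $\pi$ | $\Delta_k(m)$ |
|---|---|---|
| Gaussian | point mass | $\Theta(1/m)$ |
| Rational quadratic | gamma | $\Theta(1/m)$ |
| Matérn, $\nu\ge1$ | density $\propto s^{-1-\nu}e^{-1/(4s)}$ | $\Theta(1/m)$ |
| Matérn, $0<\nu<1$ | density $\propto s^{-1-\nu}e^{-1/(4s)}$ | $\Theta(m)$ |
| $\exp(-h^\gamma)$, $0<\gamma<2$ | one-sided stable, tail index $\gamma/2$ | $\Theta(m)$ |
| $(1-w)e^{-h^2}+we^{-h}$, $0<w\le1$ | tail index $1/2$ | $\Theta(m)$ |

The last row shows that adding any fixed amount of the exponential kernel to the Gaussian kernel destroys the $1/m$ rate.

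## 5 Conclusion

The smoothness of a radial kernel decides whether KS-DPPs can approximate general DPPs. A smooth kernel loses $\Theta(1/m)$ nats per subset in the worst case. A rough kernel loses a constant per selected item, in every latent dimension.

These results concern the model class rather than a learning algorithm. Our construction sends $\|Q\|_F$ to infinity, where the Nyström anchor-gap bound of Kawashima and Hino (2026) is uninformative. The best error under a bound on the qualities remains open. So do the exact dependence on $d$ and the case of irregular kernels that are neither smooth nor rough.

## A Missing Proofs

The positive constants $c,C$ may change between lines. They are absolute, except in Sections A.3 and A.4, where they may depend on $k$.

We use the following standard conditioning formula. Let $L\succ0$, partition $\mathcal Y=E\cup B\cup U$, fix $J\subseteq E$, and put $O=J\cup U$. Given $A\cap E=J$, the set $A\cap B$ has law $P_\Lambda$ with

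$$\Lambda=L[B]-L_{B,O}(L[O]+I_U)^{-1}L_{O,B},\tag{4}$$

where $I_U$ is the diagonal indicator of $U$. Indeed, for $X\subseteq B$,

$$\sum_{U'\subseteq U}\det L[J\cup X\cup U']=\det(L[O\cup X]+I_U)=\det(L[O]+I_U)\det\Lambda[X].$$

### A.1 Proof of Theorem 3.2

**Part (i).** Let $V_i\in\mathbb R^r$ be the $i$-th row of $V$, and fix $v\in\mathbb R^N$ with no zero coordinate. For $h>0$, set

$$y_i=V_i/v_i,\qquad x_i=hy_i,\qquad t=\frac1{2(1-f(h))},\qquad q_i=\sqrt t\,|v_i|.$$

As $h\downarrow0$, we have $t\to\infty$, and smoothness gives $t\,k(x_i,x_j)=t-\frac12\|y_i-y_j\|^2+o(1)$. Let $\Xi=\operatorname{diag}(\operatorname{sign}v_i)$ and $w_i=v_i\|y_i\|^2/2$. Then

$$\Xi L_\theta\Xi=t\,vv^\top+L-vw^\top-wv^\top+o(1).$$

For any square matrix $X$,

$$\det(X+t\,vv^\top)=\det X-t\det\begin{pmatrix}X&v\\v^\top&0\end{pmatrix}.$$

Row and column operations show that the bordered determinant is unchanged when $vw^\top+wv^\top$ is added to $X$. For invertible $X$, it equals $-\det X\cdot v^\top X^{-1}v$. Applying this to the numerator and the denominator of $P_\theta(A)$ gives, for nonempty $A$,

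$$\lim_{h\downarrow0}\frac{P_\theta(A)}{P_L(A)}=\frac{v_A^\top L[A]^{-1}v_A}{v^\top(I+L)^{-1}v}.\tag{5}$$

Now draw $v\sim\mathcal N(0,L)$. Almost surely it has no zero coordinate. The denominator in (5) has mean $\operatorname{tr}L(I+L)^{-1}=m$, so its expected logarithm is at most $\log m$. The numerator has law $\chi^2_n$ with $n=|A|$. The digamma bound $\psi(x)\ge\log x-\frac1{2x}-\frac1{12x^2}$ gives

$$\mathbb E\log\chi_n^2=\psi(n/2)+\log2\ge\log n-\frac1n-\frac1{3n^2}.$$

Average the logarithm of (5) over $A\sim\mu$ and over $v$. Some admissible $v$ does at least as well as the average, which proves (3).

**Part (ii).** Let $\mu=P_L^+$ and $p_0=P_L(\emptyset)\le e^{-m}$. Then

$$\mathrm{KL}(\mu\|P_\theta)=\ell_\mu(L)-\ell_\mu(L_\theta)-\log(1-p_0).$$

Apply part (i) to $L+\varepsilon I$ and let $\varepsilon\downarrow0$. This bounds $\inf_\theta\mathrm{KL}(\mu\|P_\theta)$ by the expectation in (3) minus $\log(1-p_0)$.

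Let $X=|A|$ under $P_L$. Integrating (1) over $[0,1]$ against $dz$ and against $(1-z)\,dz$ gives

$$\mathbb E\frac1{X+1}\le\frac1m,\qquad\mathbb E\frac1{(X+1)(X+2)}\le\frac1{m^2}.$$

For $X\ge1$, we have $\frac1X\le\frac1{X+1}+\frac3{(X+1)(X+2)}$ and $\frac1{X^2}\le\frac6{(X+1)(X+2)}$. Also, $\mathbb E_\mu\log(m/X)\le\log(m\,\mathbb E_\mu X^{-1})$. Therefore

$$\inf_\theta\mathrm{KL}(\mu\|P_\theta)\le\frac3m+\frac{1/m+5/m^2}{1-e^{-m}}-2\log(1-e^{-m}),$$

which is at most $5/m$ for $m\ge6$. ∎

### A.2 Proof of Theorem 3.3

For a symmetric $n\times n$ matrix $M$ with $\|M\|_{\rm op}\le1$, let $\Pi_M$ be the DPP with $K=(I+M)/2$. Thus $P_L=\Pi_M$ for $M=I-2(I+L)^{-1}$. Put $\xi_i=2\cdot1\{i\in A\}-1$ and $\xi_S=\prod_{i\in S}\xi_i$. Expanding the product, and then inverting the Fourier transform on $\{\pm1\}^n$, gives

$$\mathbb E\,\xi_S=\det M[S],\qquad\Pi_M(A)=2^{-n}\det(I+\operatorname{diag}(\xi)M).\tag{6}$$

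Let $b=1/(40\sqrt n)$. Let $\mathcal M_n$ be the set of symmetric matrices with zero diagonal, off-diagonal entries $\pm b$, and operator norm at most $1/10$. A uniformly random symmetric sign matrix with zero diagonal has norm $(2+o(1))\sqrt n$ in probability (Füredi and Komlós, 1981). So for large $n$, at least half of all sign choices lie in $\mathcal M_n$.

**Lemma A.1.** *There are $c_0,C>0$ with the following property. Let $M\in\mathcal M_n$ and $H=H(\Pi_M,\Pi_{M'})\le c_0$. Then some index $p$ satisfies*

$$\max_i\frac{|(M'_{ip})^2-M_{ip}^2|}{b^2}\le CH\sqrt n,\qquad\|D'M'_-D'-DM_-D\|_F\le CH\sqrt n .$$

*Here the subscript $-$ deletes row and column $p$, while $D=\operatorname{diag}(M_{ip}/b)_{i\ne p}$ and $D'=\operatorname{diag}(M'_{ip}/b)_{i\ne p}$.*

*Proof.* We first bound second moments of low-degree statistics. For a symmetric contraction $X$, let

$$\tau(X)=\max\Big\{1,\ \sum_iX_{ii}^2,\ \|X\circ X\|_F\Big\}.$$

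Then $\operatorname{tr}\big((X\circ X)^l\big)\le\tau(X)^l$ for every $l\ge1$. View each term in the Leibniz expansion of $\det(X_{i_si_{s'}})_{s,s'\le u}$ as a tensor indexed by $(i_1,\dots,i_u)$. Its squared Euclidean norm is a product of such traces, one for each cycle of the permutation, so it is at most $\tau(X)^u$. The triangle inequality gives

$$\sum_{|U|=u}(\det X[U])^2\le u!\,\tau(X)^u.\tag{7}$$

Let $g=\sum_{|S|=j}w_S\xi_S$ with $j\le3$ and $\sum_S w_S^2=1$. By (6),

$$\mathbb E_{\Pi_X}g^2=\sum_{S,S'}w_Sw_{S'}\det X[S\triangle S'].$$

Fix $R=S\cap S'$, of size $j-l$. Each set of size $2l$ equals $S\triangle S'$ for at most $\binom{2l}l$ of these pairs. By Cauchy–Schwarz and (7), the pairs contribute at most $C\tau(X)^l\sum_{S\supseteq R}w_S^2$. Summing over $R$ gives $\mathbb E_{\Pi_X}g^2\le C\tau(X)^j$.

Next we compare minors. We have $\|M\circ M\|_F\le nb^2=1/1600$, so $\tau(M)=1$. Write $\tau=\tau(M')$ and

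$$e_j^2=\sum_{|S|=j}(\det M'[S]-\det M[S])^2 .$$

Cauchy–Schwarz gives $|\mathbb E g-\mathbb E'g|\le H(2\mathbb Eg^2+2\mathbb E'g^2)^{1/2}$, with expectations under $\Pi_M$ and $\Pi_{M'}$. Maximizing over $w$ yields $e_j\le CH\tau^{j/2}$.

Let $\delta$ be the diagonal of $M'$, so that $\|\delta\|^2=e_1^2\le CH\tau$. The matrix $\delta\delta^\top-M'\circ M'+M\circ M$ has Frobenius norm $\sqrt2\,e_2$. Hence

$$\|M'\circ M'-M\circ M\|_F\le\sqrt2\,e_2+e_1^2\le CH\tau.\tag{8}$$

It follows that $\tau\le\max\{1,\frac1{1600}+CH\tau\}$. For small $c_0$, this forces $\tau=1$.

Put $T_{ijp}=M_{ip}M_{ij}M_{jp}$, and define $T'$ in the same way. The determinant of the $3\times3$ matrix taken from $M'$ at indices $(i,j,p)$ is

$$2T'_{ijp}+\delta_i\delta_j\delta_p-\delta_i(M'_{jp})^2-\delta_j(M'_{ip})^2-\delta_p(M'_{ij})^2.$$

For $M$ it is $2T_{ijp}$, and both determinants vanish when an index repeats. Therefore

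$$2\|T'-T\|_2\le\sqrt6\,e_3+e_1^3+3e_1\le CH.\tag{9}$$

By (8), (9) and averaging, some $p$ satisfies

$$\sum_i\big((M'_{ip})^2-M_{ip}^2\big)^2+\sum_{i,j}(T'_{ijp}-T_{ijp})^2\le CH^2/n .$$

Dividing by $b^4$ proves the lemma. ∎

*Proof of Theorem 3.3.* Choose $M\in\mathcal M_N$ and let $L=(I+M)(I-M)^{-1}$. Then $P_L=\Pi_M$ and $m(L)=N/2$. Suppose that $L'\succeq0$ has nonnegative entries and $H(P_L,P_{L'})\le\eta/\sqrt N$, where $\eta$ is a small absolute constant. Write $P_{L'}=\Pi_{M'}$.

By Lemma A.1, the diagonal entries of $D'$ have modulus $1+O(\eta)$, and so $\|M'_-\|_{\rm op}\le\frac1{10}+O(\eta)$. Row and column $p$ together have Frobenius norm at most $\sqrt{2N}\,b\,(1+O(\eta))$. For small $\eta$, we obtain

$$\|M'\|_{\rm op}\le\tfrac15,\qquad\sum_{i,j}|M'_{ij}|\ge(1-C\eta)\big((N-1)(N-2)b-C\eta N\big).\tag{10}$$

Put $X=(L'-I)/2=M'(I-M')^{-1}$, so that $\|X\|_{\rm op}\le1/4$. The off-diagonal entries of $X$ are nonnegative. Its entrywise absolute value $|X|$ therefore differs from $X$ by a diagonal matrix of norm at most $1/2$, and $\||X|\|_{\rm op}\le3/4$. Since $M'=\sum_{l\ge1}(-1)^{l-1}X^l$,

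$$\sum_{i,j}|M'_{ij}|\le\sum_{l\ge1}\mathbf 1^\top|X|^l\mathbf 1\le3N.$$

The lower bound in (10) has order $N^{3/2}$, which is a contradiction for large $N$. ∎

### A.3 Proof of Lemma 3.4

Roughness enters only through the following bound on entrywise powers.

**Lemma A.2.** *For rough $k$ there is $C_k\ge1$ such that, for every kernel matrix $\Sigma$ of $k$ and every integer $n\ge1$, some $G\succeq0$ with unit diagonal satisfies $G\circ\Sigma^{\circ n}\preceq C_k\,n\,\Sigma$.*

*Proof.* Let $a\in(0,1)$ be the tail index, and take $s_0\ge1$. Put $\beta=a/(2+2a)$ and $u=s_0n^{1/a}/\beta$. Let $Z=X_1+\dots+X_n$ with independent $X_l\sim\pi$, and let $U$ be independent of them and uniform on $[u,2u]$. With $G_{ij}=\mathbb Ee^{-U\|x_i-x_j\|^2}$,

$$(G\circ\Sigma^{\circ n})_{ij}=\mathbb E\,e^{-(Z+U)\|x_i-x_j\|^2}.$$

Gaussian kernel matrices are positive semidefinite. It therefore suffices to show that the law of $Z+U$ is at most $Cn\pi$ as a measure.

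The density of $Z+U$ vanishes below $u$, and $u\ge s_0$. At $s\ge u$ it equals $\Pr(Z\in J)/u$, where $J=[s-2u,s-u]$. Since $n$ is a constant multiple of $u^a$, we need

$$\Pr(Z\in J)\le C(u/s)^{1+a}.\tag{11}$$

This is trivial for $s\le4u$. Let $s>4u$, so that $J\subseteq[s/2,\infty)$ and $\beta s\ge s_0$. Conditioning on the other summands gives

$$\sum_{l=1}^n\Pr(Z\in J,\ X_l>\beta s)\le Cn\,u\,s^{-1-a}\le C(u/s)^{1+a}.$$

If $Z\in J$ and no summand exceeds $\beta s$, then the variables $Y_l=X_l1\{X_l\le\beta s\}$ sum to at least $s/2$. Since $a<1$, we have $\mathbb EY_l\le Cs^{1-a}$. The Chernoff bound for variables in $[0,\beta s]$ gives

$$\Pr\Big(\sum_lY_l\ge\frac s2\Big)\le\Big(\frac{2e\,n\,\mathbb EY_1}s\Big)^{1/(2\beta)}\le C(u/s)^{a/(2\beta)}=C(u/s)^{1+a}.$$

This proves (11). ∎

*Proof of Lemma 3.4.* Let $W=\Sigma[B]-R$. Both $R$ and $W$ are positive semidefinite. Fix $n$, and take $G$ from Lemma A.2.

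**Step 1: a matrix inequality for each $n$.** Write

$$\mathcal R(X;D)=X[B]-X_{B,O}(X[O]+D)^{-1}X_{O,B}.$$

As a Schur complement, this is homogeneous of degree one in $(X,D)$ and increasing in both arguments. Hence

$$C_knR\succeq\mathcal R(G\circ\Sigma^{\circ n};nD).\tag{12}$$

If $X$ is the Gram matrix of vectors $z_i$, the Woodbury identity gives

$$\mathcal R(X;D)_{ii'}=z_i^\top\Big(I+\sum_{j\in O}z_jz_j^\top/D_{jj}\Big)^{-1}z_{i'}.\tag{13}$$

Let $u_i$ and $w_i$ be unit vectors with Gram matrices $\Sigma$ and $G$. Then $z_i=u_i^{\otimes n}\otimes w_i$ has Gram matrix $G\circ\Sigma^{\circ n}$. Define

$$T=\sum_{j\in O}\frac{u_ju_j^\top}{D_{jj}},\qquad\rho=(I+T)^{-1},\qquad\widetilde T=\sum_{j\in O}\frac{z_jz_j^\top}{nD_{jj}}.$$

A superscript $(l)$ denotes action on the $l$-th tensor factor. All factors of $z_j$ are unit vectors, so $n\widetilde T\preceq T^{(l)}$ for each $l\le n$. Thus $(I+n\widetilde T)^{-1}\succeq\rho^{(l)}$. Summing over $l$ gives

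$$(I/n+\widetilde T)^{-1}\succeq Y:=\sum_{l=1}^n\rho^{(l)},$$

and therefore $\widetilde T\preceq Y^{-1}$.

The operators $\rho^{(l)}$ commute and have spectra in $(0,1]$. For numbers $\rho_l\in(0,1]$ with sum $y$,

$$\frac y{1+y}\ge\frac12\min(1,y)\ge\frac12\Big(1-\prod_l(1-\rho_l)\Big).$$

Consequently,

$$(I+\widetilde T)^{-1}\succeq Y(I+Y)^{-1}\succeq\tfrac12\big(I-(I-\rho)^{\otimes n}\big)\otimes I .$$

By (13), $u_i^\top(I-\rho)u_{i'}=W_{ii'}$ for $i,i'\in B$. Combining this with (12) and (13) gives

$$2C_knR\succeq G[B]\circ(\Sigma[B]^{\circ n}-W^{\circ n})=n\,R\circ F,$$

where

$$F=\frac1n\sum_{l=0}^{n-1}G[B]\circ W^{\circ l}\circ\Sigma[B]^{\circ(n-1-l)}.$$

By the Schur product theorem, each summand is positive semidefinite, and its diagonal entries are at most $1$.

**Step 2: the choice of $n$.** For a positive semidefinite $X$ with $|X_{12}|\le\sigma\sqrt{X_{11}X_{22}}$, completing the square gives

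$$X_{11}+X_{22}-2X_{12}\ge(1-\sigma^2)X_{11}.\tag{14}$$

Let $\delta=1-\Sigma_{12}$. Since $R\preceq\Sigma[B]$, (14) gives $\frac59R_{11}\le2\delta$. Hence $\delta>0$ and $R_{11}\le4\delta$.

Choose $n=2\lceil1/(8\delta)\rceil$, and consider a summand of $F$ with $l<n/2$. Then $l<1/(8\delta)$, so its $(1,1)$ entry is

$$(1-R_{11})^l\ge1-4\delta l\ge\tfrac12 .$$

Since $n-1-l\ge n/2$, the summand satisfies the hypothesis of (14) with $\sigma^2=(1-\delta)^n\le e^{-1/4}<4/5$. The left side of (14) is therefore at least $1/10$ for half of the summands. It is nonnegative for the others, so $F_{11}+F_{22}-2F_{12}\ge1/20$. ∎

### A.4 Proof of Theorem 3.5

Order the $m$ blocks. Under $P_\theta$, formula (4) shows that the law of a block $B$ given the earlier blocks is $P_\Lambda$ with

$$\Lambda=\varepsilon I+Q[B]\,R\,Q[B].$$

Here $R$ has the form in Lemma 3.4, with $D_{jj}=(\varepsilon+1\{j\in U\})/q_j^2$ and $U$ the union of the later blocks. Let $\alpha$ be the supremum of $\mathrm{BC}(P_{L_0},P_\Lambda)$ over all $3\times3$ matrices of this form, for all $N$, $d$ and $\theta$. Summing out the blocks from last to first gives $\mathrm{BC}(P_L,P_\theta)\le\alpha^m$. It remains to prove $\alpha<1$.

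Suppose that $P_\Lambda\to P_{L_0}$ along a sequence. Since $\det\Lambda[X]=P_\Lambda(X)/P_\Lambda(\emptyset)$, all principal minors converge to those of $L_0$. The diagonal entries tend to $2/3$, the off-diagonal moduli tend to $1/3$, and the determinant forces $\Lambda_{12}\Lambda_{23}\Lambda_{31}\to-1/27$. Along a subsequence, therefore, $\Xi\Lambda\Xi\to L_0$ for a fixed diagonal sign matrix $\Xi$.

As $L_0$ is singular, $\varepsilon\le\lambda_{\min}(\Lambda)\to0$. Hence $\Xi Q[B]RQ[B]\Xi\to L_0$ and $|R_{12}|/\sqrt{R_{11}R_{22}}\to1/2$, so Lemma 3.4 eventually applies. Its matrix inequality is preserved when $R$ is conjugated by a diagonal matrix, and the matrices $F$ are bounded. A further subsequence yields $F\succeq0$ with

$$L_0\circ F\preceq2C_kL_0,\qquad F_{11}+F_{22}-2F_{12}\ge\tfrac1{20}.$$

Since $L_0\mathbf 1=0$,

$$0\ge\mathbf 1^\top(L_0\circ F)\mathbf 1=\frac13\sum_{i<j}(F_{ii}+F_{jj}-2F_{ij})\ge\frac1{60},$$

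which is a contradiction. ∎

### A.5 Proof of Theorem 3.1

**Part (a).** The upper bound is Theorem 3.2(ii). For the lower bound, take $L$ from Theorem 3.3 with $N=2m$. Every $L_\theta$ has positive entries, and $H^2(P_L,P_L^+)\le2e^{-m}$. The triangle inequality for $H$ and (2) give $\mathrm{KL}(P_L^+\|P_\theta)\ge c/m$ for large $m$.

**Part (b).** Take $L$ from Theorem 3.5. Then $P_L^+\le P_L/(1-4^{-m})$, so (2) gives

$$\mathrm{KL}(P_L^+\|P_\theta)\ge2m\log(1/\alpha)+\log(1-4^{-m}).$$

For the upper bound, let $L$ be any matrix with $m(L)=m$, and put $L'=\operatorname{diag}(K_{11},\dots,K_{NN})$. By Hadamard's inequality,

$$P_L(A)\le\det K[A]\le\prod_{i\in A}K_{ii}\le e^mP_{L'}(A).$$

Hence $\mathrm{KL}(P_L^+\|P_{L'})\le m-\log(1-e^{-m})\le m+1$. Moving the features far apart and letting $\varepsilon\downarrow0$ shows that $L'$ is a limit of matrices $L_\theta$. ∎

### A.6 Proof of Lemma 3.6

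We use two published results.

- **Turán–Nazarov inequality** (Nazarov, 1993). Let $\phi(x)=\sum_{j=1}^Nc_je^{\mathrm i\lambda_jx}$ with real $\lambda_j$. If $E$ is a subset of positive measure of an interval $J$, then $\sup_J|\phi|\le(C|J|/|E|)^{N-1}\sup_E|\phi|$.
- **Sign patterns** (Warren, 1968; Pollack and Roy, 1993). A family of $s\ge l$ real polynomials of degree at most $\kappa$ in $l$ variables takes at most $(C\kappa s/l)^l$ sign patterns in $\{-,0,+\}^s$.

**Step 1: sensitivity to the bandwidth.** Let $z$ be standard normal and $\phi$ as above. The set of $x\in[0,1]$ with $|\phi(x)|^2\le2\int_0^1|\phi|^2$ has measure at least $1/2$. Taking this set as $E$ gives

$$|\phi(x)|^2\le(C|x|)^{2N}\,\mathbb E|\phi(z)|^2\qquad(|x|\ge1).$$

The factor $(C|x|)^{2N}$ is at most $e^{x^2/4}$ once $|x|\ge8CN$. Splitting the expectation at that point gives

$$\mathbb E\,z^2|\phi(z)|^2\le CN^2\,\mathbb E|\phi(z)|^2.\tag{15}$$

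Let $G_s=(e^{-s\|x_i-x_j\|^2})_{i,j}$, so that $\Sigma=G_1$. Fix $w\in\mathbb R^N$, let $\omega\sim\mathcal N(0,I_{d-1})$, and put $\Phi=\sum_jw_je^{\mathrm i\sqrt{2s}\,\omega^\top x_j}$. Then $g(s):=w^\top G_sw=\mathbb E|\Phi|^2$. Differentiating the Gaussian density in its variance gives

$$sg'(s)=\tfrac12\mathbb E\big[(\|\omega\|^2-d+1)|\Phi|^2\big].$$

Apply (15) to each coordinate of $\omega$, with the others fixed. This yields $|sg'(s)|\le\kappa g(s)$ for an integer $\kappa\le CN^3$. Hence, for all features,

$$e^{-\kappa|\log s|}\Sigma\preceq G_s\preceq e^{\kappa|\log s|}\Sigma.\tag{16}$$

**Step 2: a rational kernel.** Let $\Gamma$ be a gamma variable with shape and rate $\lambda=N^9$. The matrix $\widetilde\Sigma=\mathbb E\,G_\Gamma$ has entries $(1+\|x_i-x_j\|^2/\lambda)^{-\lambda}$. The gamma moment formulas give $\mathbb E\,\Gamma^{\pm2\kappa}=1+O(\kappa^2/\lambda)$. So for large $N$,

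$$\mathbb E\,e^{\kappa|\log\Gamma|}\le1+\big(\mathbb E(\Gamma^\kappa-\Gamma^{-\kappa})^2\big)^{1/2}\le1+1/N .$$

By (16) and Jensen's inequality, the matrix $\widetilde L=\varepsilon I+Q\widetilde\Sigma Q$ satisfies

$$(1+1/N)^{-1}L_\theta\preceq\widetilde L\preceq(1+1/N)L_\theta .$$

Comparing determinants gives $P_\theta\le e^2\Pi_{\widetilde M}$, where $\widetilde M=I-2(I+\widetilde L)^{-1}$.

**Step 3: counting.** The entries of $\widetilde M$ lie in $[-1,1]$. They are rational functions of degree $N^{O(1)}$ in the $Nd+1$ parameters, with positive denominators. Compare each entry with every multiple of $N^{-4}$ in $[-1,1]$. At most $\exp(CNd\log N)$ sign patterns occur. Choose one matrix $M^*$ realizing each pattern. Every $\widetilde M$ is then within $N^{-3}$ of some $M^*$ in operator norm.

Let $\sigma=1-1/N$, and let $\mathcal C$ consist of the laws $\Pi_{\sigma M^*}$. By (6), $\Pi_{\sigma\widetilde M}$ is obtained from $\Pi_{\widetilde M}$ by flipping each $\xi_i$ independently with probability $1/(2N)$. No flip occurs with probability at least $1/2$, so $\Pi_{\widetilde M}\le2\Pi_{\sigma\widetilde M}$.

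All singular values of $I+\sigma\operatorname{diag}(\xi)M^*$ are at least $1/N$. The second formula in (6) therefore gives

$$\Pi_{\sigma M^*}\ge(2N)^{-N},\qquad\Pi_{\sigma\widetilde M}/\Pi_{\sigma M^*}\le(1+N^{-2})^N\le e.$$

Altogether, $P_\theta\le2e^3\Pi_{\sigma M^*}$. ∎

### A.7 Proof of Theorem 3.7

**Step 1: one block.** Fix a DPP $\Pi_{M'}$ on $n$ items, and draw $M$ uniformly from $\mathcal M_n$. We claim that, for an absolute constant $c_1>0$ and large $n$,

$$\Pr\big(H(\Pi_M,\Pi_{M'})\le c_1\big)\le e^{-cn^2}.\tag{17}$$

Suppose the event occurs, and take $p$ from Lemma A.1. Each off-diagonal position where $D'M'_-D'$ and $DM_-D$ differ in sign contributes at least $b^2$ to their squared Frobenius distance. So there are at most $Cc_1^2n^2$ such positions, which is at most $\frac14\binom{n-1}2$ for small $c_1$.

For fixed $p$, the first matrix does not depend on $M$. If the signs of $M$ are independent and uniform, then so are the signs of $DM_-D$ above the diagonal. Hoeffding's inequality bounds the probability of so few disagreements by $e^{-cn^2}$. A union bound over $p$ and the restriction to $\mathcal M_n$ cost a factor of at most $2n$. This proves (17).

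**Step 2: many blocks.** Put $N=2m$, $n=\lceil C_1d\log N\rceil$ and $t=\lfloor N/n\rfloor$, where $C_1$ is a large absolute constant. The assumption on $d$ ensures $n\le N$, so $t\ge N/(2n)$.

Draw $M_1,\dots,M_t$ independently and uniformly from $\mathcal M_n$. Let $P$ be the product of the laws $\Pi_{M_j}$, with each leftover item included independently with probability $1/2$. Then $P=P_L$ for some $L\succ0$ with $m(L)=m$.

Fix $P'\in\mathcal C$. Let $P'_j$ be its conditional law on block $j$ given the earlier blocks, which is a DPP by (4). The chain rule and (2) give

$$\mathrm{KL}(P\|P')\ge\sum_{j=1}^tY_j,\qquad Y_j=\mathbb E\,H^2(\Pi_{M_j},P'_j),$$

where the expectation is over the earlier blocks under $P$. The variable $Y_j$ depends only on $M_1,\dots,M_j$.

If $Y_j<c_1^2/2$, then $H(\Pi_{M_j},P'_j)\le c_1$ with probability at least $1/2$ over the earlier blocks. By (17), Fubini's theorem and Markov's inequality,

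$$\Pr(Y_j<c_1^2/2\mid M_1,\dots,M_{j-1})\le2e^{-cn^2}.$$

If $\mathrm{KL}(P\|P')<c_1^2t/4$, then at least $t/2$ of these events occur. This has probability at most

$$2^t(2e^{-cn^2})^{t/2}\le e^{-c'nN}.$$

For large $C_1$, the last bound is less than $1/|\mathcal C|$. Hence some choice of $P$ satisfies $\mathrm{KL}(P\|P')\ge c_1^2t/4$ for every $P'\in\mathcal C$.

**Step 3: from the cover to KS-DPPs.** Given $\theta$, choose $P'\in\mathcal C$ with $P_\theta\le2e^3P'$. Convexity of KL, together with $P_L(\emptyset)\le e^{-m}$ and $P'(\emptyset)\ge(2N)^{-N}$, gives

$$\mathrm{KL}(P_L\|P')\le\mathrm{KL}(P_L^+\|P')+e^{-m}N\log(2N).$$

Therefore $\mathrm{KL}(P_L^+\|P_\theta)\ge c_1^2t/4-C$. If the constant in $d\le cm/\log m$ is small enough, this is at least $c_1^2t/8$, which has order $m/(d\log m)$. ∎
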